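# The Sketch Matters Row by Row: Exact $\ell_{2,\infty}$ Asymptotics for Randomized SVD and Applications to Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized singular value decomposition (RSVD) approximates the leading eigenvectors of a symmetric $n\times n$ matrix $\hat M$ by the leading left singular vectors of $\hat M^gG$, where $G$ is a random $n\times\ell$ sketch. The law of $G$ is usually chosen for speed, with Gaussian accuracy as the benchmark. We show that for the largest row error this benchmark can be beaten. For every matrix with incoherent leading eigenvectors, and $1\ll\ell\le n^{1/2-c}$, a sparse sign sketch with $s$ nonzeros per row behaves like a Gaussian sketch whose noise is clipped at $\sqrt{2s\log\ell}$. Among all sketches with iid, symmetric, isotropic rows of unit length, CountSketch is optimal to leading order, and none is worse than the Gaussian. The gain can be an unbounded factor, although the spectral norm errors agree. For stochastic blockmodels we obtain the sharp width at which RSVD-based clustering achieves exact recovery. It can depend on the sketch only when $g$ is even, and for $g=2$ CountSketch can halve it. Column sampling, in contrast, needs about twice as many power iterations for row-wise consistency.

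## 1 Introduction

A spectral embedding is usually read one row at a time. Each row represents a vertex or a variable, and tasks such as exact community recovery succeed only if every row is accurate. This has motivated a perturbation theory in the $\ell_{2,\infty}$ norm (Cape et al., 2019; Abbe et al., 2020).

For large matrices the embedding is often computed by RSVD (Halko et al., 2011). Zhang and Tang (2022) bounded the $\ell_{2,\infty}$ error of this computation. For random graphs with average degree $n^\beta$ and sketches of logarithmic width, they showed that the $\ell_2$ and $\ell_{2,\infty}$ errors have the same phase transition, at $g=1/\beta$ power iterations. Their row-wise analysis uses a Gaussian sketch, and their Remark 5 leaves its extension to other sketches open.

One might expect such an extension simply to recover the Gaussian answer. In Frobenius norm, rotation-invariant sketches are minimax optimal, and common sketches perform almost identically in experiments (Epperly and Webber, 2026). We ask a different question: *which sketch makes the largest row error smallest?*

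We answer it for a class that contains the standard dense and sparse sign sketches. The best member is the cheapest one, CountSketch, and the Gaussian error is the largest that any member can have. The reason is that the row errors are linear combinations of the projections of the rows of $G$ on a few random directions. Gaussian rows give $n$ unrelated projections on each direction. CountSketch rows give only $2\ell$ distinct values, with the same variance but smaller extremes.

Section 2 makes this precise without a probabilistic model for $\hat M$. Section 3 derives sharp thresholds for community detection. Proofs are in the Supplementary File.

### 1.1 Notation

We write $[X]_i$ for the $i$th row of $X$, $\|X\|$ for its spectral norm, and $\|X\|_{2,\infty}=\max_i\|[X]_i\|$. For matrices with orthonormal columns,
$$d_2(U_1,U_2)=\min_O\|U_1-U_2O\|,\qquad d_{2,\infty}(U_1,U_2)=\min_O\|U_1-U_2O\|_{2,\infty},$$
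with $O$ orthogonal. Limits are as $n\to\infty$, "whp" means with probability tending to one, and $c,C$ denote positive constants. Throughout, $Z=(Z_1,\dots,Z_n)$ is a standard normal vector, and $Z^{(T)}$ has coordinates $\operatorname{sign}(Z_j)\min(|Z_j|,T)$.

### 1.2 Randomized SVD and sketches

Given a symmetric $\hat M$ and an independent $n\times\ell$ sketch $G$, RSVD returns the matrix $\hat U_g$ of the $k$ leading left singular vectors of $\hat M^gG$. This is Algorithm 1 of Zhang and Tang (2022), whose $\tilde k$ is our $\ell$. Rescaling $G$ does not change the output, so we give the *Gaussian sketch* iid $\mathcal N(0,I_\ell/\ell)$ rows.

**Definition 1.** A *unit sketch* has iid rows $\gamma_1,\dots,\gamma_n$ with
$$\gamma_j\overset{d}{=}-\gamma_j,\qquad \mathbb E\gamma_j\gamma_j^\top=I_\ell/\ell,\qquad \|\gamma_j\|=1 .$$
In the *$s$-sparse sign sketch*, with $s$ fixed, each row has $s$ entries $\pm s^{-1/2}$, with uniformly random positions and independent signs. The case $s=1$ is *CountSketch* (Charikar et al., 2002; Clarkson and Woodruff, 2013).

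Dense random signs and uniformly distributed unit vectors are further examples of unit sketches.

## 2 Theoretical results

In this section $\hat M$ is a deterministic sequence of matrices, $k$ is fixed, and $g\ge1$ may depend on $n$. Let $\hat\sigma_1\ge\hat\sigma_2\ge\cdots$ be the singular values of $\hat M$. Write $\hat M=\hat U\hat\Lambda\hat U^\top+\hat M_\perp$, where $\hat\Lambda$ holds the $k$ eigenvalues of largest modulus. For a normalization $\omega>0$, put
$$N=\frac{\hat M_\perp^g}{\omega},\qquad \Gamma=\hat\sigma_k^g\hat\Lambda^{-g},\qquad \varepsilon=\sqrt{\frac n\ell}\,\frac{\omega}{\hat\sigma_k^g},\qquad r_n=\varepsilon\sqrt{\frac{2\log n}{n}} .$$

**Assumption 1.** We have $\|\hat U\|_{2,\infty}\le Cn^{-1/2}$, $\|N\|\le C$ and $\varepsilon\to0$. The width satisfies $\ell\to\infty$ and $\ell\le n^{1/2-c}$.

The natural choice is $\omega=\hat\sigma_{k+1}^g$. Then $\varepsilon$ is, up to a constant, the usual bound on the spectral norm error. Let $\Xi=\hat U_gO-\hat U$, where the orthogonal matrix $O$ minimizes $\|\Xi\|_{\mathrm F}$.

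**Theorem 1.** *Under Assumption 1, for the Gaussian sketch and for every unit sketch,*
$$d_2(\hat U_g,\hat U)=\varepsilon\big\{(n^{-1}\operatorname{tr}N^2)^{1/2}+o_P(1)\big\}.\tag{2.1}$$
*Moreover, with $R=\sqrt\ell\,NGG^\top\hat U$, uniformly in $i$,*
$$\big\|\sqrt n\,\varepsilon^{-1}[\Xi]_i-[R\Gamma]_i\big\|\le o_P(1)\,\big(1+\|[R]_i\|\big).\tag{2.2}$$

The leading term in (2.1) does not involve the sketch. To describe the rows, take a nonempty deterministic set $I\subset\{1,\dots,n\}$ and a unit vector $\theta\in\mathbb R^k$, and define
$$h_I(\theta)=r_n^{-1}\max_{i\in I}\langle[\Xi]_i,\theta\rangle,\qquad \Psi_I(T)=\frac{\mathbb E\max_{i\in I}[NZ^{(T)}]_i}{\sqrt{2\log n}} .$$
The function $\Psi_I$ is bounded, and it is nondecreasing by the contraction principle.

**Theorem 2.** *Under Assumption 1, the following hold uniformly in $\theta$.*

*(i) For the Gaussian sketch, $h_I(\theta)=\Psi_I(\infty)\|\Gamma\theta\|+o_P(1)$.*

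*(ii) For the $s$-sparse sign sketch, $h_I(\theta)=\Psi_I(\sqrt{2s\log\ell})\,\|\Gamma\theta\|+o_P(1)$.*

*(iii) For every unit sketch, $h_I(\theta)\le\Psi_I(\infty)\|\Gamma\theta\|+o_P(1)$. Conversely, for any events $\mathcal A_n$ with probability tending to one,*
$$\mathbb E\big[h_I(\theta)_+\mathbf 1_{\mathcal A_n}\big]\ge\Psi_I(\sqrt{2\log\ell})\,\|\Gamma\theta\|-o(1).$$

In (i) and (ii), the convex hull of the rescaled row errors is therefore close to an ellipsoid. The leading eigenvalues determine its shape, and the sketch affects only its radius. Write $\Psi$ for $\Psi_I$ when $I$ contains all rows.

**Corollary 1.** *Under Assumption 1,*
$$\frac{d_{2,\infty}(\hat U_g,\hat U)}{r_n}=o_P(1)+\begin{cases}\Psi(\infty)&\text{for the Gaussian sketch},\\ \Psi(\sqrt{2s\log\ell})&\text{for the $s$-sparse sign sketch}.\end{cases}$$
*For every unit sketch this ratio is at most $\Psi(\infty)+o_P(1)$. Its expectation, even restricted to an event of probability tending to one, is at least the CountSketch value $\Psi(\sqrt{2\log\ell})-o(1)$.*

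**Remark 1 (Ideas of the proof).** A column of $R$ equals $\sqrt\ell\,NGw$, where $w=G^\top u$ and $u$ is a column of $\hat U$. The main difficulty is that $w$ depends on $G$. We show that $\sqrt\ell\,w$ can be replaced by an independent standard normal vector $\chi$, while the other copy of $G$ is left unchanged. In this replacement the second moments do not match term by term, but the mismatches cancel because $Nu=0$. Given $\chi$, the entries of $G\chi$ are iid. We then show that their tails are essentially Gaussian up to $\sqrt{2\log\ell}$, and never essentially heavier.

### 2.1 Explicit constants

Suppose now that the off-diagonal entries of $N$ and $N^2$ are small, as they are for random graphs. For $v\ge\alpha^2$ and $x\in[0,\infty]$, define
$$\psi(x;\alpha,v)=\max_{0\le y\le\min(x,1)}\Big\{|\alpha|\sqrt y+\sqrt{(v-\alpha^2)(1-y)}\Big\}.\tag{2.3}$$
For $v>0$, this increases strictly from $\sqrt{v-\alpha^2}$ to $\sqrt v$ on $[0,\alpha^2/v]$, and is constant afterwards.

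**Proposition 1.** *Suppose that $\|N\|\le C$, that the off-diagonal entries of $N$ and $N^2$ are $O(n^{-c})$, and that $|I|\ge cn$. Suppose that $N_{ii}\to\alpha$ and $(N^2)_{ii}\to v$ uniformly on $I$. If $T\to\infty$ and $T^2/(2\log n)\to x$, then $\Psi_I(T)\to\psi(x;\alpha,v)$. The value $T=\infty$ is allowed.*

If $\ell=n^{\phi+o(1)}$, the radius is thus $\sqrt v$ for the Gaussian sketch and $\psi(s\phi;\alpha,v)$ for the $s$-sparse sign sketch. The sparse sketch is strictly better exactly when $s\phi<\alpha^2/v$.

**Remark 2 (An unbounded gain).** Let $\hat M=I_n+U\Lambda U^\top$ be a spiked covariance matrix with incoherent $U$, and take $g$ large enough that $\varepsilon\to0$. Then $N=I_n-UU^\top$, so $\alpha=v=1$. The ratio of the CountSketch error to the Gaussian error tends to $1$ in $d_2$ and to $\sqrt\phi$ in $d_{2,\infty}$. For polylogarithmic width the second limit is zero.

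### 2.2 Comparison with existing results

Theorem 2 of Zhang and Tang (2022) is the closest result. It is a nonasymptotic upper bound for the Gaussian sketch, and its first term has order $r_n$ when $k$ is fixed. It requires neither incoherence nor symmetry. Under Assumption 1, Corollary 1 identifies the coefficient of $r_n$, extends the bound to all unit sketches, and minimizes it over them. Charisopoulos et al. (2020) bound the row errors of subspace iteration from a given starting point, under an additional assumption on the residual matrix.

Other comparisons of sketches that we know of use unitarily invariant losses. These include Epperly and Webber (2026), Yang (2026) on when a sketch attains Gaussian Frobenius accuracy, and Yang et al. (2021) on sketched PCA. Theorems 1 and 2 together show that sketches with the same spectral norm error can differ row by row.

Our replacement argument builds on Lindeberg's method for smoothed maxima (Chatterjee, 2005; Chernozhukov et al., 2013), randomized in the spirit of Deng and Zhang (2020). That typical projections are Gaussian in the bulk is classical (Diaconis and Freedman, 1984); here we also need their tails. The expression (2.3) is the maximum of a two-level generalized random energy model (Derrida, 1985).

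## 3 Random graph inference

Let $A$ be the adjacency matrix of a stochastic blockmodel with $K\ge2$ blocks. The labels $z_i$ are iid with positive probabilities $\pi_1,\dots,\pi_K$. Given the labels, the entries $A_{ij}$, $i\le j$, are independent Bernoulli variables with means $\rho_nB_{z_iz_j}$. We assume that $B$ is fixed and invertible with entries in $(0,1)$, and that
$$\rho_n\to\rho_\infty\in[0,1],\qquad d:=n\rho_n=n^{\beta+o(1)},\qquad \beta\in(0,1].$$
We apply RSVD to $\hat M=A$ with $k=K$ and fixed $g$, and take $\omega=d^{g/2}$. Then $\varepsilon^2\asymp n/(\ell d^g)$ whp. Let $U$ hold the leading eigenvectors of $\mathbb E[A\mid z]$.

### 3.1 Exact recovery for stochastic blockmodels

Cluster the rows of $\hat U_g$ by a global minimizer of the $K$-means objective. Zhang et al. (2022) bound the misclassification rate of RSVD-based clustering. Zhang and Tang (2022, Theorem 4) prove exact recovery for a Gaussian sketch with $\ell\asymp\log n$ and $g\ge1+1/\beta$. We locate the threshold itself.

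Put $V_{ab}=B_{ab}(1-\rho_\infty B_{ab})$, $m_0(a)=1$, $m_1(a)=0$, and
$$m_j(a)=\sum_{t=0}^{j-2}m_{j-2-t}(a)\sum_b\pi_bV_{ab}\,m_t(b).\tag{3.1}$$
These numbers vanish for odd $j$ and are positive for even $j$. Let $\bar B_{ab}=\sqrt{\pi_a\pi_b}\,B_{ab}$ and $\nu_a=e_a/\sqrt{\pi_a}\in\mathbb R^K$. Define
$$\kappa_*(x)=8\max_{a\ne b}\ \psi\big(x;m_g(a),m_{2g}(a)\big)^2\,\frac{\|\bar B^{-g}(\nu_a-\nu_b)\|^2}{\|\nu_a-\nu_b\|^4}.$$

**Theorem 3.** *Let $\ell\to\infty$ with $\ell=n^{\phi+o(1)}$ and $\phi<1/2$. Suppose that $\ell d^g/(n\log n)\to\kappa\in(0,\infty)$.*

*(i) Put $x=1$ for the Gaussian sketch and $x=s\phi$ for the $s$-sparse sign sketch. The probability of exact recovery tends to one if $\kappa>\kappa_*(x)$, and to zero if $\kappa<\kappa_*(x)$.*

*(ii) Every unit sketch achieves exact recovery whp if $\kappa>\kappa_*(1)$. No unit sketch does so if $\kappa<\kappa_*(\phi)$.*

Here $\phi=1-g\beta$, so the restriction $\phi<1/2$ holds at $g=\lfloor1/\beta\rfloor$ for every $\beta$. For odd $g$ the function $\kappa_*$ is constant, and all these sketches share one threshold.

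**Remark 3 (Two equal blocks).** Let $\pi=(1/2,1/2)$ and $B_{11}=B_{22}$. Put $\bar v=(V_{11}+V_{12})/2$ and $\lambda=(B_{11}-B_{12})/2$. Then $m_{2j}=\mathrm{Cat}_j\,\bar v^j$, where $\mathrm{Cat}_j$ is the $j$th Catalan number. Hence
$$\kappa_*(1)=2\,\mathrm{Cat}_g\Big(\frac{\bar v}{\lambda^2}\Big)^g,\qquad \kappa_*(0)=2\big(\mathrm{Cat}_g-\mathrm{Cat}_{g/2}^2\big)\Big(\frac{\bar v}{\lambda^2}\Big)^g\quad(g\text{ even}).$$
For $g=2$, CountSketch needs a fraction $\tfrac12+\sqrt{\phi(1-\phi)}$ of the Gaussian width.

The simulations of Zhang and Tang (2022) use $B_{11}=0.8$, $B_{12}=0.3$, and a Gaussian sketch with $\ell=5\log n$. Two of their settings are critical:

| Setting | Critical $\ell$, Gaussian | Critical $\ell$, CountSketch | Their recovery frequencies |
|---|---|---|---|
| $\rho_n=1$, $g=1$ | $5.92\log n$ | $5.92\log n$ | $0.54$ to $0.67$ |
| $\rho_n=4n^{-1/2}$, $g=2$ | $19.36\log n$ | $9.68\log n$ | $0$ |

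Their width is just below the threshold in the first setting and far below it in the second. This is consistent with their frequencies, which were obtained with $K$-medians and $n\le5000$.

**Remark 4 (Removing the Catalan factor).** In the same model, replace $A^gG$ by the output of the classical Chebyshev recurrence $Y_0=G$, $Y_1=AG$, $Y_{t+1}=AY_t-\bar vd\,Y_{t-1}$. Then $Y_g=p_g(A)G$, where $p_g$ is monic. Under the semicircle law of variance $\bar vd$, it has mean zero and variance $(\bar vd)^g$. The proof of Theorem 3 applies to the single product $p_g(A)G$, with $\alpha=0$ and $v=\bar v^g$. The threshold becomes $2(\bar v/\lambda^2)^g$ for all these sketches. At $g=2$ and $\phi=0$, CountSketch attains this value without knowledge of $\bar vd$.

### 3.2 Column sampling

Sparsity stops helping when most rows of the sketch are zero. In *column sampling*, $G=\sqrt{n/\ell}\,[e_j]_{j\in S}$ for a uniformly random set $S$ of size $\ell$.

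**Theorem 4.** *Let $\ell\to\infty$, $\ell=n^{o(1)}$ and $g>1/\beta$. For column sampling,*
$$d_2(\hat U_g,\hat U)=n^{(1-g\beta)/2+o_P(1)},\qquad \sqrt n\,d_{2,\infty}(\hat U_g,\hat U)=n^{1-\lceil g/2\rceil\beta+o_P(1)}.$$
*In particular, $\sqrt n\,d_{2,\infty}(\hat U_g,U)$ tends in probability to zero if $\lceil g/2\rceil>1/\beta$, and to infinity if $\lceil g/2\rceil<1/\beta$.*

The two phase transitions, which coincide for the Gaussian sketch, therefore separate. At $\beta=0.3$, row-wise consistency takes four products with a Gaussian sketch or CountSketch, and seven with column sampling.

# Supplementary File

## S1 Future directions

Our results give the coefficient of $r_n$. If $\Psi(\infty)\to0$, as can happen when the residual spectrum decays quickly, they say only that all the errors are $o_P(r_n)$. They also give no rate of convergence, and the savings at moderate $n$ may be much smaller than their limits. Widths of order $\sqrt n$ or more, coherent eigenvectors, and sketches with dependent rows, such as subsampled Hadamard transforms, remain open.

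## S2 Proofs for Section 2

### S2.1 Preliminaries

We write $X\prec Y$ if $\mathbb P(|X|>n^\eta Y)\le n^{-D}$ for all fixed $\eta,D>0$ and large $n$, uniformly in any suppressed indices. Besides Gaussian concentration and the scalar and matrix Bernstein inequalities, we use the following standard facts (Ledoux and Talagrand, 1991; de la Peña and Montgomery-Smith, 1995; Tropp, 2012).

- **Sudakov–Fernique.** If centered jointly Gaussian variables $X_1,\dots,X_m$ satisfy $\mathbb E(X_i-X_j)^2\ge2b^2$ for $i\ne j$, then $\mathbb E\max_iX_i\ge(1-o_m(1))\,b\sqrt{2\log m}$.
- **Contraction.** For independent random signs $\epsilon_j$ and convex $\Phi$, the quantity $\mathbb E\Phi(a_1\epsilon_1,\dots,a_n\epsilon_n)$ is nondecreasing in each $|a_j|$.
- **Decoupling.** The tails of $\|\sum_{j\ne t}f_{jt}(\gamma_j,\gamma_t)\|$ are bounded, up to absolute constants, by those of $\|\sum_{j\ne t}f_{jt}(\gamma_j,\gamma'_t)\|$, where $(\gamma'_t)$ is an independent copy.
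- **Matrix sign series.** If $X,Y$ are fixed $n\times\ell$ matrices with rows $x_j,y_j$, then $\|\sum_j\epsilon_jx_jy_j^\top\|\prec\|X\|\,\|Y\|_{2,\infty}+\|Y\|\,\|X\|_{2,\infty}$.

If the coordinates of $X$ are independent and symmetric, with $|X_j|\le\eta(1+|Z_j|)$, then each $[NX]_i$ is sub-Gaussian with constant $C\eta$. Hence
$$\|NX\|_\infty\le C\eta\sqrt{\log n}\quad\text{whp and in }L^2.\tag{S1}$$
Finally, every unit vector $u$ in the span of $\hat U$ satisfies $Nu=0$ and $\|u\|_\infty\le Cn^{-1/2}$.

### S2.2 Technical lemmas

**Lemma S1.** *Let the rows of $G$ be iid from a unit law, the Gaussian law, or a mixture of the two. Let $y,u,h$ and a symmetric $F$ be deterministic, with $\|y\|,\|F\|\le C$ and $\|u\|_\infty\le Cn^{-1/2}$. Then*
$$\|G^\top y\|\prec1,\qquad \sqrt\ell\,\langle h,G^\top u\rangle\prec\|h\|,\qquad \Big\|G^\top FG-\frac{\operatorname{tr}F}{\ell}I_\ell\Big\|\prec\sqrt{n/\ell}.$$
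*Also $\hat U^\top GG^\top\hat U\to I_k$ in probability.*

*Proof.* Gaussian rows may be truncated at norm $\log n$. This changes probabilities and covariances by less than any power of $n$.

The first bound follows by inserting random signs and applying the Khintchine–Kahane inequality. The second is Bernstein's inequality, with variance at most $C\|h\|^2$ and summands $\prec\sqrt{\ell/n}\,\|h\|$.

For the third, the matrix Bernstein inequality gives $\|\sum_jF_{jj}(\gamma_j\gamma_j^\top-I_\ell/\ell)\|\prec\sqrt{n/\ell}$. In particular $\|G\|\prec\sqrt{n/\ell}$. Let $F^o$ be the off-diagonal part of $F$. By decoupling, it remains to bound $G^\top F^oG'$ for an independent copy $G'$. Insert random signs in the rows of $G$. The sign series bound applies, since $\|F^oG'\|_{2,\infty}\prec1$ by the first bound.

Lastly, $\hat U^\top GG^\top\hat U$ has mean $I_k$, and its entries have variance $O(1/\ell)$. ∎

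**Lemma S2.** *Let $G$ be a unit sketch, let $u$ be a unit vector in the span of $\hat U$, and let $\chi\sim\mathcal N(0,I_\ell)$ be independent of $G$. Put*
$$X=\max_{i\in I}\big(\sqrt\ell\,[NGG^\top u]_i\big)_+,\qquad X'=\max_{i\in I}\big([NG\chi]_i\big)_+ .$$
*Then $\mathbb P(X\le t)\le\mathbb P(X'\le t+4)+o(1)$ uniformly in $t$. The same holds with $X$ and $X'$ exchanged.*

*Proof.* **Step 1: interpolation.** Let $\tilde\gamma_j$ be the rows of an independent Gaussian sketch. Independently for each $j$, put $h_j=\tilde\gamma_j$ with probability $p$ and $h_j=\gamma_j$ otherwise. Define $x_0=0$ and
$$x_i=\sqrt\ell\sum_{j\ne t}N_{ij}u_t\langle\gamma_j,h_t\rangle,\qquad i\in I.$$
We regard $0$ as the index of an extra zero row of $N$.

At $p=0$, the omitted terms with $j=t$ sum to $\sqrt\ell\,[Nu]_i=0$, so $\max_ix_i=X$. At $p=1$, they form a centered normal variable of variance $O(1/n)$. Thus $\max_ix_i=X'+o_P(1)$ at $p=1$, with $\chi=\sqrt\ell\sum_tu_t\tilde\gamma_t$.

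Let $L=\log(n+1)$ and $S(x)=L^{-1}\log\sum_ie^{Lx_i}$, so that $\max x_i\le S\le\max x_i+1$. Let $f$ be a translate of a fixed smooth step function of unit width, and put $F=f\circ S$. It suffices to show that
$$\frac{d}{dp}\mathbb EF(x)=\sum_j\mathbb E\big[F(x)|_{h_j=\tilde\gamma_j}-F(x)|_{h_j=\gamma_j}\big]\tag{S2}$$
tends to zero, uniformly in $p$ and in the translation.

Let $q_i=\partial_iS(x)$. These weights sum to one, and they change by a bounded factor when $x$ moves by $1/L$ in the sup norm. The derivatives of $S$ in a direction $\delta$ are cumulants under $q$, multiplied by powers of $L$. Therefore
$$\partial_{ii'}F=f''(S)q_iq_{i'}+Lf'(S)\big(q_i\mathbf 1_{i=i'}-q_iq_{i'}\big),\qquad |\partial_\delta^4F|\le CL^3\sum_iq_i\delta_i^4.\tag{S3}$$

Put $y_i=\sum_jN_{ij}\gamma_j$ and $w=\sum_tu_th_t$. A superscript $(j)$ means that $\gamma_j$ and $h_j$ are set to zero. Then
$$x_i=x_i^{(j)}+N_{ij}\sqrt\ell\,\langle\gamma_j,w^{(j)}\rangle+u_j\sqrt\ell\,\langle y_i^{(j)},h_j\rangle.\tag{S4}$$
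By Lemma S1, the vectors $y_i,w,y_i^{(j)},w^{(j)}$ have norms $\prec1$. The second term in (S4) is $\prec|N_{ij}|$. The third is $\prec\sqrt{\ell/n}\le n^{-1/4}$, for either value of $h_j$. All error terms below have polynomially bounded second moments, so $\prec$ bounds pass to expectations.

**Step 2: rows with a large coefficient.** Let $J_j=\{i\in I:|N_{ij}|>n^{-1/10}\}$ and $q(J_j)=\sum_{i\in J_j}q_i$. Each $i$ lies in at most $Cn^{1/5}$ of these sets, so
$$\sum_jq(J_j)\le Cn^{1/5}.\tag{S5}$$
Define $F_j$ like $F$, with the indices in $J_j$ omitted. Its weights are $q_i/(1-q(J_j))$, and its smoothed maximum differs from $S$ by $L^{-1}\log(1-q(J_j))$. In the entrywise $\ell_1$ norm, it follows that
$$\|\nabla F-\nabla F_j\|_1\le Cq(J_j),\qquad \|\nabla^2F-\nabla^2F_j\|_1\le CLq(J_j).\tag{S6}$$
Switching $h_j$ moves $x$ by $\prec n^{-1/4}$. By (S5) and (S6), replacing $F$ by $F_j$ in the $j$th term of (S2) has total cost $\prec n^{1/5-1/4}$.

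Call $j$ *exceptional* if $q(J_j)>1/2$. There are at most $Cn^{1/5}$ exceptional indices. For every other $j$, the weights of $F_j$ are at most $2q_i$.

**Step 3: Taylor expansion.** Expand $F_j$ about $x^{(j)}$ using (S4). The coordinates on which it depends move by
$$\prec b_{ij}:=|N_{ij}|+\sqrt{\ell/n}\le2n^{-1/10}.$$
For either value of $h_j$, the pair $(\gamma_j,h_j)$ is symmetric and independent of all quantities with superscript $(j)$. So the terms of orders one and three have mean zero. By (S3), the fourth-order remainders sum to
$$\prec\max_i\sum_{j:\,i\notin J_j}b_{ij}^4+n^{1/5}n^{-2/5}\le C\big(n^{-1/5}+\ell^2/n\big),$$
where the term $n^{1/5}n^{-2/5}$ covers the exceptional indices.

The terms of order zero agree for the two values of $h_j$. So do the expected terms of order two, except for the product of the last two terms in (S4). That product has mean zero when $h_j=\tilde\gamma_j$. When $h_j=\gamma_j$, its conditional mean is
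$$D_j=\sum_{i,i'\notin J_j}\partial_{ii'}F_j(x^{(j)})\,N_{ij}u_j\,\langle y_{i'}^{(j)},w^{(j)}\rangle .$$

**Step 4: cancellation.** Remove the superscripts in $D_j$. The inner product and the relevant coordinates of $x$ change by $\prec n^{-1/10}$. By (S3), the total error over nonexceptional $j$ is
$$\prec n^{-1/10}\sum_iq_i\sum_j|N_{ij}u_j|\le Cn^{-1/10}.$$
Each exceptional $j$ contributes $\prec|u_j|$, for a total $\prec n^{1/5-1/2}$.

Next replace $F_j$ by $F$, summing over all $i,i'$. By (S5) and (S6), the total error is again $\prec n^{1/5-1/2}$. What remains of $\sum_jD_j$ is
$$\sum_{i,i'}\partial_{ii'}F(x)\,\langle y_{i'},w\rangle\sum_jN_{ij}u_j=0 .$$
Since $\ell\le n^{1/2-c}$, the derivative (S2) is bounded by a negative power of $n$. ∎

**Lemma S3.** *Let $\gamma$ be a row of a unit sketch, and let $\xi=\langle\gamma,\chi\rangle$. Put $T=\sqrt{2\log\ell}$ in general, and $T=\sqrt{2s\log\ell}$ for the $s$-sparse sign sketch. Fix $\eta>0$. Then whp over $\chi$, the conditional law of $\xi$ can be coupled with a standard normal $\zeta$ so that*
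$$\min(|\zeta|,T)-\eta(1+|\zeta|)\le|\xi|\le|\zeta|+\eta(1+|\zeta|).\tag{S7}$$
*The two variables share a random sign that is independent of their absolute values. For the sparse sign sketch we also have $|\xi|\le T$.*

*Proof.* Couple $|\xi|$ and $|\zeta|$ by their quantiles, and attach a common sign. Let $Q(t)=\mathbb P(|\xi|>t\mid\chi)$ and $\bar Q(t)=\mathbb P(|\zeta|>t)$. Since $\|\gamma\|=1$, we have $\mathbb EQ(t)=\bar Q(t)$. Fix a large integer $t_0$.

*Bounded levels.* Two independent rows satisfy $\mathbb E\langle\gamma,\gamma'\rangle^2=1/\ell$. Their projections on $\chi$ are therefore asymptotically independent, and $\mathbb EQ(t)^2\to\bar Q(t)^2$. So $Q(t)\to\bar Q(t)$ in probability for each $t$. This gives (S7) whp on any fixed bounded range of $|\zeta|$.

*Upper bound.* By Markov's inequality, $Q(t+1)>\bar Q(t)$ has probability at most $\bar Q(t+1)/\bar Q(t)\le e^{-t}$. Sum over integers $t\ge t_0$. Outside an event of probability $2e^{-t_0}$, we get $|\xi|\le|\zeta|+2$ whenever $|\zeta|\ge t_0$.

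*Lower bound.* Take an integer $t$ with $t_0\le t\le(1-\eta)\sqrt{2\log\ell}$, and draw $m=\lfloor e^{t^2/2}\rfloor\le\ell^{1-\eta}$ independent rows. The expected number of pairs with inner product above $\eta/2$ is at most $2m^2/(\eta^2\ell)$. Hence, except with probability $4\eta^{-2}\ell^{-\eta}$, at least $m/2$ of the rows have all pairwise inner products at most $\eta/2$.

By Sudakov–Fernique, the largest projection of these rows on $\chi$ has mean at least $(1-\eta/2)t$, if $t_0$ is large. Gaussian concentration now gives
$$\mathbb E\big\{1-Q((1-\eta)t)\big\}^m\le4\eta^{-2}\ell^{-\eta}+e^{-\eta^2t^2/8}.$$
The probability that $Q((1-\eta)t)\le1/m$ is at most four times this bound. Summing over $t$, we obtain
$$Q((1-\eta)t)>e^{-t^2/2}\ge\bar Q(t)\quad\text{for all these }t,\tag{S8}$$
outside an event whose probability vanishes as $n\to\infty$ and then $t_0\to\infty$. On (S8), $|\zeta|\ge t$ implies $|\xi|\ge(1-\eta)t$.

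*Sparse rows.* Applied to CountSketch, (S8) says that at least $\ell e^{-t^2/2}\ge\ell^\eta$ coordinates of $\chi$ exceed $(1-\eta)t$ in modulus. An $s$-sparse row is supported on them with matching signs with probability at least $4^{-s}e^{-st^2/2}$. This exceeds $\bar Q(\sqrt s\,t)$ when $t_0$ is large. So $|\zeta|\ge\sqrt s\,t$ implies $|\xi|\ge(1-\eta)\sqrt s\,t$. Also $|\xi|\le\sqrt s\,\|\chi\|_\infty\le T$ whp.

For $t_0\ge2/\eta$, these bounds give (S7) with $3\eta$ in place of $\eta$. As $t_0$ and $\eta$ are arbitrary, the lemma follows. ∎

### S2.3 Proof of Theorem 1

Put $D=\hat\Lambda^g/\omega$, so that $D^{-1}=\varepsilon\sqrt{\ell/n}\,\Gamma$. Let $W_0=G^\top\hat U$. The rescaled sketch is $Y=\hat M^gG/\omega=\hat UDW_0^\top+NG$. By Lemma S1, $W_0^\top W_0\to I_k$ and
$$Y^\top Y=W_0D^2W_0^\top+\frac{\operatorname{tr}N^2}{\ell}I_\ell+\Delta,\qquad\|\Delta\|\prec\sqrt{n/\ell}.$$
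The multiple of the identity does not affect eigenvectors. The $k$ nonzero eigenvalues of the first term are at least $n/(2\varepsilon^2\ell)$ whp. By the Davis–Kahan theorem, for any fixed $\eta>0$, the leading right singular subspace of $Y$ has whp a basis
$$W=W_0(W_0^\top W_0)^{-1}+W_1,\qquad W_0^\top W_1=0,\qquad\|W_1\|\le n^\eta\sqrt{\ell/n}.$$
Thus $\hat U_g$ has the same span as $YWD^{-1}=\hat U+H$, where $H=NGWD^{-1}$ and $\hat U^\top H=0$. Consequently
$$\hat U_gO=(\hat U+H)(I_k+H^\top H)^{-1/2}.\tag{S9}$$
Since $W^\top W\to I_k$, we have $H^\top H=\varepsilon^2\{n^{-1}\operatorname{tr}N^2\cdot\Gamma^2+o_P(1)\}$. The singular values of $H$ are the tangents of the principal angles, and $\|\Gamma\|=1$. This proves (2.1), and also gives $\|\Xi\|_{\mathrm F}=O_P(\varepsilon)$.

Next,
$$\sqrt n\,\varepsilon^{-1}H=R(W_0^\top W_0)^{-1}\Gamma+\sqrt\ell\,NGW_1\Gamma .$$
As $\|NG\|_{2,\infty}\prec1$, the rows of the last term are whp at most $n^{2\eta}\ell/\sqrt n$. This tends to zero for small $\eta$. By (S9), $[\Xi]_i$ differs from $[H]_i$ by $O_P(\varepsilon^2)(n^{-1/2}+\|[H]_i\|)$, uniformly in $i$. This proves (2.2). ∎

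### S2.4 Proof of Theorem 2

Fix a unit vector $u$ in the span of $\hat U$, and put
$$M_u=\frac{\max_{i\in I}\sqrt\ell\,[NGG^\top u]_i}{\sqrt{2\log n}} .$$
We first prove the three claims with $M_u$ in place of $h_I(\theta)$ and $1$ in place of $\|\Gamma\theta\|$. By Gaussian concentration, $\max_{i\in I}[NZ^{(T)}]_i$ has bounded variance, uniformly in $T\le\infty$.

For the Gaussian sketch, $NG$ is independent of $w=G^\top u$, because $Nu=0$. Given $w$, the vector $\sqrt\ell\,NGw$ has the law of $\|w\|NZ$. As $\|w\|\to1$, claim (i) follows.

For a unit sketch, each fixed coordinate of $\sqrt\ell\,NGG^\top u$ and of $NG\chi$ has bounded second moment. Taking positive parts therefore changes either maximum by $O_P(1)$. By Lemma S2, it suffices to study $\max_{i\in I}[N\xi]_i$ with $\xi=G\chi$. Condition on a $\chi$ for which Lemma S3 holds, and couple the iid coordinates $\xi_j$ independently with the $Z_j$.

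For the sparse sign sketch, $|\xi_j-Z_j^{(T)}|\le\eta(1+|Z_j|)$. Now (S1) and $\eta\to0$ give (ii).

For the upper bound in (iii), let $\xi'_j$ have the common sign and modulus $\min(|\xi_j|,|Z_j|)$. Then (S1) applies to $\xi-\xi'$. With $a=\sqrt{2\log n}\,\Psi_I(\infty)$, contraction gives
$$\mathbb E\big(\max_I[N\xi']_i-a\big)_+\le\mathbb E\big(\max_I[NZ]_i-a\big)_+\le C.$$
Hence $M_u\le\Psi_I(\infty)+o_P(1)$.

For the lower bound, take $T=\sqrt{2\log\ell}$, and give $\xi_j'$ the modulus $\max(|\xi_j|,|Z_j^{(T)}|)$ instead. Contraction and (S1) yield
$$\mathbb E\big[\max_I[N\xi]_i\mid\chi\big]\ge\sqrt{2\log n}\,\{\Psi_I(T)-C\eta\}.$$
By (S1) applied to $\xi$ itself, capping this maximum at a large multiple of $\sqrt{\log n}$ changes its mean by $o(\sqrt{\log n})$. Lemma S2 then gives
$$\mathbb E\min\{(M_u)_+,C_0\}\ge\Psi_I(T)-o(1)$$
for a large constant $C_0$. The variable on the left is bounded. So the inequality survives an $o_P(1)$ perturbation of $M_u$ and restriction to $\mathcal A_n$.

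Applying the upper bounds to all rows, and to the columns of $\pm\hat U$, gives $\|R\|_{2,\infty}\le C\sqrt{\log n}$ whp. By (2.2),
$$h_I(\theta)=\|\Gamma\theta\|M_u+o_P(1),\qquad u=\hat U\Gamma\theta/\|\Gamma\theta\|.$$
This proves the claims for every deterministic sequence $\theta$. The function $h_I$ is whp $C$-Lipschitz, so a finite net gives uniformity. ∎

### S2.5 Proof of Corollary 1

The upper bounds follow from $\|\Xi\|_{2,\infty}=r_n\sup_\theta h_{\{1,\dots,n\}}(\theta)$.

For the lower bounds, write $d_{2,\infty}(\hat U_g,\hat U)=\|\Xi+\hat U(I_k-O')\|_{2,\infty}$ for a minimizing $O'$. Then whp
$$\|I_k-O'\|\le\sqrt n\,\|\hat U(I_k-O')\|_{2,\infty}\le2\sqrt n\,\|\Xi\|_{2,\infty}\le C\sqrt n\,r_n .$$
Fix $\eta>0$. Partition the indices into a bounded number of classes, on each of which the vectors $\sqrt n[\hat U]_i$ have diameter at most $\eta$. By Gaussian concentration, for the relevant $T$ some class $I$ has $\Psi_I(T)=\Psi(T)-o(1)$.

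On this class the rows of $\hat U(I_k-O')$ differ by at most $C\eta r_n$. Hence whp
$$2d_{2,\infty}(\hat U_g,\hat U)/r_n\ge h_I(e_k)+h_I(-e_k)-C\eta .$$
We have $\|\Gamma e_k\|=1$, and $h_I(\pm e_k)\ge-o_P(1)$ by considering a single row. Apply Theorem 2 and let $\eta\to0$. ∎

### S2.6 Proof of Proposition 1

Let $N^o$ be the off-diagonal part of $N$. The variables $Z_j-Z_j^{(T)}$ are symmetric and uniformly sub-Gaussian, with variance tending to zero. The entries of $N^o$ are $O(n^{-c})$. Bernstein's inequality therefore gives, uniformly in $i$,
$$[NZ^{(T)}]_i=N_{ii}Z_i^{(T)}+[N^oZ]_i+o_P(\sqrt{\log n}).$$
On $I$, the variables $[N^oZ]_i$ have variances $v-\alpha^2+o(1)$. Their covariances are $(N^2)_{ii'}-(N_{ii}+N_{i'i'})N_{ii'}=o(1)$.

For the upper bound, write $[N^oZ]_i$ as its standard deviation times a standard normal $Z_i'$, which is independent of $Z_i$. By a union bound, whp $Z_i^2+Z_i'^2\le2\log n+2\log\log n$ for all $i$. The maximum is thus at most $\sqrt{2\log n}\,\{\psi(x;\alpha,v)+o_P(1)\}$.

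For the lower bound, keep each index of $I$ independently with probability $1/\log n$. By Hoeffding's inequality, some outcome $J$ has
$$|J|=n^{1-o(1)},\qquad\max_i\sum_{j\in J}(N_{ij}^o)^2=o(1).$$
Deleting the columns in $J$ changes $N^oZ$ by $o_P(\sqrt{\log n})$ in the sup norm, and changes its variances and covariances by $o(1)$. The resulting vector is independent of $(Z_j)_{j\in J}$.

Fix $y=0$ or $0<y<\min(x,1)$. By symmetry we may assume $\alpha\ge0$. Whp, $n^{1-y-o(1)}$ indices $i\in J$ satisfy $Z_i^{(T)}\ge\sqrt{2y\log n}$. By Sudakov–Fernique and concentration, one of them has
$$[N^oZ]_i\ge\sqrt{2(v-\alpha^2)(1-y)\log n}-o_P(\sqrt{\log n}).$$
Optimizing over $y$ gives the matching lower bound in probability. The maximum has bounded variance, so its expectation has the same asymptotics. ∎

## S3 Proofs for Section 3

Condition on labels whose block sizes $n_a$ satisfy $|n_a/n-\pi_a|\le n^{-1/2}\log n$. Let $M=\mathbb E[A\mid z]$ and $E=A-M$. Up to rotation, we may take $[U]_i=e_{z_i}/\sqrt{n_{z_i}}$, so that $U^\top MU/d\to\bar B$.

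We use two known facts. First, $\|E\|\le C\sqrt d$ with probability $1-O(n^{-D})$ for every $D$ (Bandeira and van Handel, 2016). Second, for some orthogonal $O_1$,
$$\|\hat UO_1-U\|_{2,\infty}=o_P(n^{-1/2})\tag{S10}$$
(Cape et al., 2019; see also Zhang and Tang, 2022, Section 3.1). It follows that $O_1^\top\hat\Lambda O_1/d\to\bar B$. Write $A_\perp=A-\hat U\hat\Lambda\hat U^\top$, and note that $\|A_\perp\|\le\|E\|$.

**Lemma S4.** *Let $m_j^{(n)}$ be given by (3.1) with $\rho_n$ in place of $\rho_\infty$. For each fixed $j\ge1$,*
$$\max_{i,i'}\big|d^{-j/2}(A_\perp^j)_{ii'}-m_j^{(n)}(z_i)\mathbf 1_{i=i'}\big|\prec d^{-1/2}.$$

*Proof.* We first prove the bound for $E$. Let $E^{(i)}$ be $E$ with row and column $i$ set to zero. Let $b$ be column $i$ of $E$ with its $i$th entry set to zero. These are independent.

Splitting a walk at its last visit to $i$ gives, for a deterministic unit vector $x$,
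$$[E^jx]_i-(E^j)_{ii}x_i=\sum_{t=0}^{j-1}(E^t)_{ii}\,b^\top(E^{(i)})^{j-1-t}x\prec d^{(j-1)/2},\tag{S11}$$
where the bound is Hoeffding's inequality. Taking $x=e_{i'}$ handles the off-diagonal entries.

Splitting at the first return to $i$ gives
$$(E^j)_{ii}=E_{ii}(E^{j-1})_{ii}+\sum_{t=0}^{j-2}b^\top(E^{(i)})^tb\;(E^{j-2-t})_{ii}.$$
For a symmetric $F$ independent of $b$, we have
$$b^\top Fb-\sum_lF_{ll}\,\mathbb Eb_l^2\prec\sqrt d\,\|F\|.$$
Indeed, Bernstein's inequality bounds the diagonal part. Decoupling, Hoeffding's inequality and $\|b\|\prec\sqrt d$ bound the rest. Now use induction on $j$, applying the hypothesis also to the graph with vertex $i$ deleted. After division by $d^{j/2}$, the last identity becomes the recursion (3.1), with error $\prec d^{-1/2}$.

It remains to pass from $E$ to $A_\perp$. Let $P=I_n-UU^\top$ and $\hat P=I_n-\hat U\hat U^\top$. The Davis–Kahan theorem gives $\|\hat P-P\|\le Cd^{-1/2}$. As $PM=0$, the matrix $A_\perp=\hat PE\hat P+\hat PM\hat P$ is within $O(1)$ of $PEP$ in spectral norm. Hence
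$$\|A_\perp^j-(PEP)^j\|\le Cd^{(j-1)/2}.$$
Every term in the expansion of $(PEP)^j-E^j$ has the form $E^tUF$ with $\|F\|\le Cd^{(j-t)/2}$. By (S11) and $\|U\|_{2,\infty}\le Cd^{-1/2}$, we have $\|E^tU\|_{2,\infty}\prec d^{(t-1)/2}$. The entries of these terms are therefore $\prec d^{(j-1)/2}$. ∎

### S3.1 Proof of Theorem 3

Here $\varepsilon^2\asymp1/\log n$. By (S10) and Lemma S4, there is a set of graphs, of probability tending to one, on which Assumption 1 holds. On this set, Proposition 1 applies to each block $I_a$, with $\alpha=m_g(a)$ and $v=m_{2g}(a)$. Condition on any sequence of such graphs.

Let $x_i$ be the rows of $\sqrt n\,\hat U_gOO_1$. Rotating and rescaling do not affect $K$-means. Since $\|\Xi\|_{\mathrm F}\to0$, we have $n^{-1}\sum_i\|x_i-\nu_{z_i}\|^2\to0$. The optimal $K$-means objective is thus $o_P(n)$, so each $\nu_a$ has an optimal center within $o_P(1)$ of it.

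The $x_i$ are whp uniformly bounded. Therefore, up to a uniform $o_P(1)$ error, a row of block $a$ prefers center $a$ to center $b$ exactly when
$$\langle x_i-\nu_a,\nu_b-\nu_a\rangle<\tfrac12\|\nu_b-\nu_a\|^2.\tag{S12}$$

Next,
$$\sqrt n\,r_n\,O_1^\top\Gamma O_1=\sqrt{\frac{2n\log n}{\ell d^g}}\;O_1^\top(\hat\Lambda/d)^{-g}O_1\longrightarrow\sqrt{2/\kappa}\;\bar B^{-g}.$$
For the sketches in (i), Theorem 2 and Proposition 1 show that the maximum over $I_a$ of the left side of (S12) converges in probability to
$$\sqrt{2/\kappa}\;\psi\big(x;m_g(a),m_{2g}(a)\big)\,\|\bar B^{-g}(\nu_b-\nu_a)\|.$$
If $\kappa>\kappa_*(x)$, then (S12) holds with a fixed margin for all rows, and recovery is exact. If $\kappa<\kappa_*(x)$, some row of some block $a$ violates it by a fixed margin. That row is separated from the majority of its block. This proves (i).

The first claim in (ii) follows in the same way from the upper bound in Theorem 2(iii).

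For the second, suppose that recovery is exact whp. Then its conditional probability tends to one along some sequence of graphs as above. For that sequence, (S12) holds up to $o(1)$, for all rows, on events $\mathcal A_n$ of probability tending to one. The lower bound in Theorem 2(iii) then forces $\kappa\ge\kappa_*(\phi)$. ∎

### S3.2 Proof of Theorem 4

Now $\varepsilon=n^{(1-g\beta)/2+o(1)}$. We keep the notation of Section S2.3. Incoherence and the law of large numbers give $W_0^\top W_0\to I_k$. Since $\|G^\top N^2G\|\le Cn/\ell$, the Davis–Kahan theorem gives $\|W_1\|=O_P(\varepsilon^2)$.

Thus (S9) holds with $H=NX$, where $X=GWD^{-1}$ is supported on the rows in $S$ and $\|X\|\asymp\varepsilon$. Let $j\in S$ index the longest row of $X$. Its length is $n^{o(1)}\varepsilon$.

Because $\ell=n^{o(1)}$, Lemma S4 shows that the $S\times S$ block of any fixed even power of $A_\perp/\sqrt d$ is within $o_P(1)$ of a positive diagonal matrix. This holds both in spectral norm and in maximum absolute row sum. The diagonal entries are bounded away from zero and infinity. Applied to $H^\top H=X^\top N^2X$, this gives $\|H\|\asymp\varepsilon$, which proves the claim about $d_2$.

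By Lemma S4, the entries of $N$ are $O(1)$ for even $g$ and $\prec d^{-1/2}$ for odd $g$. So $\|H\|_{2,\infty}$ is at most $n^{o_P(1)}\varepsilon$ in the first case, and $n^{o_P(1)}\varepsilon d^{-1/2}$ in the second.

These bounds are attained. For even $g$, the preceding description of the $S\times S$ block gives $\|[H]_j\|\ge c\|[X]_j\|$. For odd $g$, it shows that row $j$ of
$$AH=\sqrt d\,(A_\perp/\sqrt d)^{g+1}X$$
has length at least $c\sqrt d\,\|[X]_j\|$. All degrees are whp $O(d)$, so this row is a sum of $O(d)$ rows of $H$. One of them has length at least $cd^{-1/2}\|[X]_j\|$. In both cases,
$$\sqrt n\,\|H\|_{2,\infty}=n^{1-\lceil g/2\rceil\beta+o_P(1)}.$$

By (S9), $d_{2,\infty}(\hat U_g,\hat U)\le\|H\|_{2,\infty}+O_P(\varepsilon^2n^{-1/2})$, and the last term is of smaller order. Conversely, for any orthogonal $O'$,
$$\hat P(\hat U_gO-\hat UO')=H(I_k+H^\top H)^{-1/2}.$$
By incoherence, $\hat P$ has bounded absolute row sums. Hence $d_{2,\infty}(\hat U_g,\hat U)\ge c\|H\|_{2,\infty}$. The statement about $U$ follows from (S10) and the triangle inequality. ∎
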